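# A SHARP MORSE–SARD THEOREM IN THE PARETO ORDER FOR STRONG COMPLEMENTARY APPROXIMATE KKT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many successive Pareto improvements can pass the strong complementary approximate Karush-Kuhn-Tucker (SCAKKT) test, without convexity, algebraicity or constraint qualifications. Let the data have $C^s$ norm at most one, where $s$ exceeds the number $n$ of variables. Run the test in the unit cube with tolerance $\varepsilon\le1$, objective weights at least one, and multipliers of size at most $\Lambda$. Then every dominance chain of accepted objective vectors with steps at least $\varepsilon$ has
$$O\Big(\varepsilon^{-1}\min\{1,\varepsilon\Lambda^{1/\theta^*}\}^{1-n/s}\Big)\ \text{terms},\qquad \theta^*=\frac{(s-1)(s-n+1)}{ns-n+1}.$$
The exponents do not depend on the numbers of objectives and constraints. The order is attained whenever the problem has at least two data functions. For SCAKKT points whose multipliers grow like $\varepsilon^{-\theta}$ with $\theta<\theta^*$, every totally ordered set of values has Hausdorff dimension less than one. For $\theta>\theta^*$ and $n\ge2$, a whole line of successive improvements can consist of such points.

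**Keywords:** Multiobjective Programming, Sequential Optimality Conditions, Morse–Sard Theorem, Pareto Dominance, Semialgebraic Sets.

**MSC:** 90C29, 90C46, 58K05, 14P10.

## 1. INTRODUCTION

Sequential optimality conditions hold at local minimizers without constraint qualifications and serve as stopping tests; see Andreani *et al*. [1]. They may also accept points that are far from optimal, and Andreani *et al*. [2] added a complementarity requirement to exclude some of these. Giorgi *et al*. [3] and Feng and Li [4] gave multiobjective versions of the condition in [1]. Maurya and Mishra [5] then introduced the SCAKKT conditions, which impose complementarity on the objectives as well as on the constraints. These works show that an accepted point is optimal under convexity assumptions, or satisfies exact KKT conditions under a constraint qualification (see also [6]). They leave open how much the test excludes when neither hypothesis is available.

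For one objective without constraints, the Morse–Sard theorem answers this question. In the quantitative form of Yomdin [7, 8], a $C^s$ function on a cube in $\mathbb R^n$ has $O(\varepsilon^{-n/s})$ critical values that are $\varepsilon$ apart. A method that is restarted after each improvement by $\varepsilon$ can therefore stall only that many times.

With $p\ge2$ objectives, the Pareto critical values of Smale [9] typically fill hypersurfaces. Yomdin's theorem for maps, and the results of Kim *et al*. [10] for polynomials, bound the dimension of this set by $p-1$ or more. Such bounds say nothing about successive improvements, which lie on a single monotone curve. That curve is produced by the method and need not be smooth. Bolte *et al*. [11] bounded the number of singular constraint perturbations on a prescribed ray, for polynomial data. We need a bound that holds on all monotone curves at once, for finitely smooth data, inexact points and large multipliers.

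We prove such a bound (Theorem 12) and show that it is sharp jointly in the tolerance and in the size of the multipliers (Theorem 17). For bounded multipliers it gives Yomdin's exponent $n/s$ for any number of objectives. To our knowledge, the dependence on the multipliers is new even for one objective and one constraint. It identifies the growth rate beyond which the SCAKKT conditions can accept an entire path of improvements (Theorem 18).

The reduction to Taylor polynomials on small cubes is due to Yomdin, and our examples start from the construction of Whitney [12]. There are two main new steps. First, a long chain in a closed semialgebraic set forces a monotone arc of bounded complexity that spans one of its steps (Theorem 8). Second, the accepted points of a chain at which the gradients are not small are confined to a set of the size of a hypersurface (Proposition 11). The first step is related to the monotone sets of Basu *et al*. [13] and to finiteness questions in multiparameter persistence [14], but uses no result from these works.

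Section 2 fixes notation. Section 3 adds multiplier bounds to the SCAKKT conditions. Section 4 constructs monotone arcs. Section 5 proves the upper bound, and Section 6 treats sharpness and the critical growth rate.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $a_+=\max\{a,0\}$ and $Q=[0,1]^n$. For vectors, $y\leqq z$ means $y_i\le z_i$ for all $i$. A *box* is a set $[a,b]=\{y:a\leqq y\leqq b\}$, possibly degenerate. A *chain* is a set totally ordered by $\leqq$. A *monotone arc* is a nonempty compact connected chain. It is a point or a Lipschitz curve parametrized by the sum of its coordinates.

We study the problem
$$\text{(MOP)}\qquad \min\ (f_1(x),\dots,f_p(x)),\qquad x\in\Omega=\{x\in\mathbb R^n: g(x)\leqq0,\ h(x)=0\},$$
with continuously differentiable data, $m$ inequalities and $r$ equalities. A point $x^\circ\in\Omega$ is *locally efficient* if no nearby $x\in\Omega$ has $f(x)\leqq f(x^\circ)$ and $f(x)\ne f(x^\circ)$. It is a *strong KKT (SKKT) point* if the KKT conditions hold with all objective weights positive.

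For $y\in\mathbb R^p$ and $(\lambda,\mu,\tau)\in\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$, consider the test
$$\begin{gathered}\Big\|\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)+\sum_l\tau_l\nabla h_l(x)\Big\|\le\varepsilon,\\ \lambda_i\ge1,\quad \lambda_i|f_i(x)-y_i|\le\varepsilon,\quad \mu_j|g_j(x)|\le\varepsilon,\quad|\tau_lh_l(x)|\le\varepsilon\quad\forall\, i,j,l.\end{gathered}\tag{1}$$

**Definition 1.** *(SCAKKT conditions [5], normalized) A point $x^\circ\in\Omega$ is an SCAKKT point if (1) holds with $y=f(x^\circ)$ along sequences $(x^k,\lambda^k,\mu^k,\tau^k)$ and $\varepsilon_k>0$ such that $x^k\to x^\circ$ and $\varepsilon_k\to0$.*

**Remark 2.** In [5] only $\lambda_i^k>0$ is required. Some normalization is needed, since otherwise $x^k=x^\circ$, $\lambda_i^k=1/k$, $\mu^k=0$, $\tau^k=0$ works at every feasible point. We use that of [4]. The proof of [5, Theorem 4], with unit weights, shows that locally efficient points satisfy Definition 1.

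Let $s>1$ and write $s=d+\alpha$ with $d$ an integer and $0<\alpha\le1$. The norm $\|\varphi\|_s$ is the maximum of the sup norms of the partial derivatives of order at most $d$ and the $\alpha$-Hölder constants of those of order $d$, taken over the whole space. We say that $\varphi$ is $C^s$ if these quantities are locally finite. If $\|\varphi\|_s\le1$, then on a cube of side $\ell$ the Taylor polynomial $P$ of degree $d$ at the centre satisfies
$$|\varphi-P|\le C_0\ell^s,\qquad\|\nabla\varphi-\nabla P\|\le C_0\ell^{s-1}.\tag{2}$$
For $s>n$, the exponent $\theta^*=(s-1)(s-n+1)/(ns-n+1)$ satisfies
$$\frac1{s-1}+\frac{n-1}s=\frac{s-n+1}{s\,\theta^*}.\tag{3}$$

A semialgebraic set has *complexity at most $b$* if it is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$. The coefficients are unrestricted. We use the following standard facts, in a fixed ambient dimension; see [15] for (S1)–(S4) and [8, Chapter 5] for (S5).

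- **(S1)** A set defined by a fixed first-order formula from sets of bounded complexity is semialgebraic of bounded complexity.
- **(S2)** A set of bounded complexity has boundedly many connected components, each of bounded complexity.
- **(S3)** Outside a semialgebraic subset of smaller dimension, a semialgebraic set is locally a $C^2$ manifold on which finitely many given polynomial maps have constant rank. The boundary of a semialgebraic subset of $\mathbb R^n$ has dimension less than $n$.
- **(S4)** A semialgebraic function of one variable grows at most polynomially.
- **(S5)** If $0<\ell\le L$, a set of bounded complexity and dimension less than $n$ in an $n$-cube of side $L$ can be covered by $O((L/\ell)^{n-1})$ balls of radius $\ell$.

We also use the Erdős–Szekeres theorem [16]: a real sequence of length $N^2+1$ has a monotone subsequence of length $N+1$.

## 3. SCAKKT CONDITIONS WITH CONTROLLED MULTIPLIERS

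**Definition 3.** *(a) An $(\varepsilon,\Lambda)$-certificate for $y\in\mathbb R^p$ is a solution $(x,\lambda,\mu,\tau)$ of (1) with $x\in Q$ and all multipliers at most $\Lambda$ in absolute value. The set of vectors $y$ having such a certificate is denoted by $V(\varepsilon,\Lambda)$.*

*(b) An $\varepsilon$-chain is a sequence $y^1\leqq\dots\leqq y^N$ with $\|y^{j+1}-y^j\|_1\ge\varepsilon$ for all $j$.*

*(c) An SCAKKT point has order $\theta\ge0$ if the sequences in Definition 1 can be chosen with $\|(\lambda^k,\mu^k,\tau^k)\|=O(\varepsilon_k^{-\theta})$.*

A step of an $\varepsilon$-chain may change a single objective. The points of order $0$ are the SKKT points. The penalty argument of [2, 5] gives a finite order under a Hölder error bound.

**Theorem 4.** *(Necessary conditions) Let $x^\circ$ be locally efficient and put $v(x)=\|((f(x)-f(x^\circ))_+,\,g(x)_+,\,h(x))\|$. Suppose that $\operatorname{dist}(x,v^{-1}(0))=O(v(x)^\beta)$ near $x^\circ$, where $0<\beta\le1$. Then $x^\circ$ is an SCAKKT point of order $\theta$ for every $\theta>1/\beta-1$.*

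*Proof.* The function $F=\sum_if_i$ is constant on $v^{-1}(0)$ near $x^\circ$. Hence $F\ge F(x^\circ)-Kv^\beta$ on a small closed ball about $x^\circ$, for some $K$. Put $b_k=k^{-\beta/(2-\beta)}$ and $\varepsilon_k=b_k\log k$ for $k\ge2$. Let $x^k$ minimize $F+\frac k2v^2+\frac{\varepsilon_k}2\|x-x^\circ\|^2$ on the ball. Comparison with $x^\circ$ gives
$$\tfrac k2v(x^k)^2+\tfrac{\varepsilon_k}2\|x^k-x^\circ\|^2\le Kv(x^k)^\beta.$$
Thus $v(x^k)=O(k^{-1/(2-\beta)})$, both sides are $O(b_k)$, and $x^k\to x^\circ$.

For large $k$, stationarity gives the first line of (1) with
$$\lambda_i^k=1+k(f_i(x^k)-f_i(x^\circ))_+,\qquad \mu^k=kg(x^k)_+,\qquad \tau^k=kh(x^k).$$
These multipliers are $O(b_k^{1-1/\beta})$, hence $O(\varepsilon_k^{-\theta})$. Each difference $f_i(x^k)-f_i(x^\circ)$ is at most $v(x^k)$, and their sum is at least $-Kv(x^k)^\beta$, so each is $O(b_k)$. All products in (1) are therefore $O(b_k)=o(\varepsilon_k)$. □

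The following example shows that complementarity in the objectives cannot be omitted from Theorem 18(i) below.

**Example 5.** Let $f(x)=(x_1,x_1x_2,x_2)$, without constraints, and let $x^\circ=(0,t)$ with $t\le-1$. For $x^k=(-1/k,t)$ and $\lambda^k=(-tk,k,1)$ we have $\sum_i\lambda_i^k\nabla f_i(x^k)=0$. All these points therefore satisfy the condition of [4], with multipliers $O(\|x^k-x^\circ\|^{-1})$. Their values $(0,0,t)$ form a chain of dimension one. These sequences fail Definition 1, since $\lambda_2^k|f_2(x^k)-f_2(x^\circ)|=|t|$.

## 4. MONOTONE ARCS IN SEMIALGEBRAIC SETS

Let $Y\subset\mathbb R^\nu$ be nonempty, closed and semialgebraic. Call a point of $Y$ *regular* if, near it, $Y$ is a $C^2$ manifold on which every coordinate projection $y\mapsto y_J$, $J\subset\{1,\dots,\nu\}$, has constant rank. Let $Y'$ be the set of the remaining points. It is closed. By (S1) and (S3), $\dim Y'<\dim Y$ and the complexity of $Y'$ is bounded in terms of that of $Y$. Each component of $Y\setminus Y'$ is a manifold on which all these ranks are constant.

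**Lemma 6.** *Let $B'\subset B$ be boxes with $B\cap Y'=\emptyset$. If $a,b\in Y\cap B'$ lie in one component of $Y\cap B$, then they lie in one component of $Y\cap B'$.*

*Proof.* We can move one face at a time. By symmetry, assume $B'=B_{t_0}$, where $B_t=B\cap\{y_1\le t\}$. Let $t$ be the infimum of the levels $t'\ge t_0$ for which $a,b$ lie in one component of $Y\cap B_{t'}$. A decreasing intersection of compact connected sets is connected, so $a,b$ lie in one component $S$ of $Y\cap B_t$. Suppose that $t>t_0$. Let $M$ be the component of $Y\setminus Y'$ containing $S$.

We claim that at each $y\in S$ with $y_1=t$ there is $v\in T_yM$ with $v_1<0$ that points weakly into the box. By this we mean that, for $i\ne1$, $v_i\ge0$ if $y_i$ is at its lower bound and $v_i\le0$ if $y_i$ is at its upper bound.

If not, the theorems of Farkas and Carathéodory give
$$dy_1=\sum_{i\in A}\alpha_i\,dy_i\quad\text{on }T_yM.$$
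Here $1\notin A$, the forms $dy_i$ ($i\in A$) are independent, and all $\alpha_i\neq0$. Moreover, $y_i$ is at its lower bound if $\alpha_i>0$ and at its upper bound if $\alpha_i<0$. The set $A$ may be empty. By constancy of ranks, the relation holds throughout $M$ with continuous coefficients. None of them vanishes, since otherwise the rank for $\{1\}\cup A\setminus\{i\}$ would drop. Locally on $M$, the first coordinate is thus a function of the coordinates in $A$, whose partial derivatives have the signs of the $\alpha_i$.

Consider the closed nonempty set $S_0=\{z\in S:z_1=t,\ z_A=y_A\}$. A point $z\in S$ close to a point of $S_0$ has $\alpha_i(z_i-y_i)\ge0$ for $i\in A$. Hence $z_1\ge t$, with equality only if $z_A=y_A$. Since $z_1\le t$, we get $z\in S_0$. So $S_0$ is open in $S$, and $S_0=S$. This contradicts $a_1\le t_0$ and proves the claim.

Extend each such $v$ to a local $C^1$ tangent field whose components have the same signs, including zero, as those of $v$. This is possible because the projection onto the coordinates with $v_i=0$ has constant rank. Multiply the field by a nonnegative cutoff that is positive at $y$. Choose its compact support to avoid $a$, $b$ and the bounding hyperplanes of $B_t$ that do not contain $y$.

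By compactness, a finite sum $X$ of these fields satisfies $X_1<0$ on $S\cap\{y_1=t\}$. Also $X_1\le0$ everywhere, and near each bounding hyperplane the corresponding component of $X$ points weakly inward. The forward flow of $X$ therefore preserves $S$ and fixes $a,b$. At time one it maps $S$ onto a compact connected subset of $\{y_1<t\}$. This contradicts the definition of $t$. □

The next proof is a nonlinear form of Rockafellar's decomposition into elementary vectors [17].

**Lemma 7.** *Let $B$ be a box with $B\cap Y'=\emptyset$, and let $a\leqq b$ lie in one component of $Y\cap B$. Then $Y$ contains a monotone arc from $a$ to $b$ whose complexity is bounded in terms of $\nu$ and the complexity of $Y$.*

*Proof.* Assume $a\ne b$. By Lemma 6, $a$ is not isolated in $Y\cap[a,b]$. So there is a nonzero $v\in T_aY$ with $v\geqq0$ and $v_i=0$ whenever $a_i=b_i$. Choose such a $v$ with minimal support, and put $J=\{i:v_i=0\}$. The tangent vectors vanishing on $J$ form a line, since otherwise we could reduce the support of $v$ by adding a multiple of another one.

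By constancy of ranks, the component of $(Y\setminus Y')\cap\{y_J=a_J\}$ through $a$ is a one-dimensional manifold on which no $dy_i$ with $i\notin J$ vanishes. It is therefore an open arc along which all these coordinates strictly increase. The component of $Y\cap[a,b]\cap\{y_J=a_J\}$ through $a$ is a compact subarc starting at $a$, of bounded complexity by (S2). Its other end $a'$ has $a_i'=b_i$ for some $i\notin J$, since otherwise the subarc could be prolonged.

Thus $a'$ agrees with $b$ in more coordinates than $a$ does. Repeat the construction from $a'$. After at most $\nu$ steps we reach $b$. □

**Theorem 8.** *For all $\nu$ and $b_0$ there are $N_0$ and $b_1$ with the following property. Let $Y\subset\mathbb R^\nu$ be closed of complexity at most $b_0$, and let $y^0\leqq\dots\leqq y^{N_0}$ belong to $Y$. Then $Y$ contains a monotone arc of complexity at most $b_1$ whose ends $a,b$ satisfy*
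$$a\leqq y^j\leqq y^{j+1}\leqq b\qquad\text{for some }j.$$

*Proof.* We use induction on $\dim Y$. Let $N'$ be the number supplied by the induction hypothesis for $Y'$, with $N'=0$ if $Y'$ is empty. Let $K\ge1$ bound the number of components of the intersection of $Y$ with any box. Take $N_0\ge(N'+1)(K+1)$ and put
$$B_i=[y^{i(K+1)},\,y^{i(K+1)+K}],\qquad i=0,\dots,N'.$$

Suppose that some $B_i$ misses $Y'$. Two of its $K+1$ terms lie in one component of $Y\cap B_i$, and Lemma 7 gives the arc.

Otherwise, choose $z^i\in B_i\cap Y'$ for each $i$. These points increase with $i$. By induction, $Y'$ contains a monotone arc of bounded complexity with ends $a\leqq z^i\leqq z^{i+1}\leqq b$ for some $i$. For $j=i(K+1)+K$ we have $z^i\leqq y^j\leqq y^{j+1}\leqq z^{i+1}$. □

## 5. LENGTH OF DOMINANCE CHAINS

To treat objectives and constraints together, put
$$u=(f,g,h,-h),\quad q=p+m+2r,\quad\sigma=(\lambda,\mu,\tau_+,(-\tau)_+),\quad z=(y,0),\quad I=\{1,\dots,p\}.$$
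Then (1) is the case $\delta=\eta=\varepsilon$ of
$$\sigma\geqq0,\quad\sigma_i\ge1\ (i\in I),\qquad\Big\|\sum_{i=1}^q\sigma_i\nabla u_i(x)\Big\|\le\delta,\qquad\sigma_i|u_i(x)-z_i|\le\eta\quad\forall\, i.\tag{4}$$
With $t(z)=\sum_{i\in I}z_i$, an $\varepsilon$-chain satisfies
$$z^1\leqq\dots\leqq z^N,\qquad t(z^{j+1})-t(z^j)\ge\varepsilon.\tag{5}$$
In the next two statements the map $u:\mathbb R^n\to\mathbb R^q$, the vectors $z^j$ and the nonempty index set $I$ need not come from (MOP). From now on, $C$ and $c$ denote positive constants that depend only on $n$, $q$ and $s$ (or $d$).

**Proposition 9.** *Let $u$ be polynomial of degree at most $d$, let $D$ be a cube of side $\ell$, and let $\varepsilon,\eta>0$. Suppose that each term of a sequence (5) satisfies (4) for some $x\in D$ and some $\sigma$, with $\delta=\eta/\ell$. Then $N\le C(1+\eta/\varepsilon)$. No bound on the coefficients or multipliers is required.*

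*Proof.* Rescale $D$ to $Q$, and divide $u$ and the $z^j$ by $2\eta$. Then (4) holds with $\delta=\eta=1/2$. Slightly increase the multipliers that vanish. For some $\varsigma>0$, all $N$ triples $(x,\sigma,z)$ now lie in
$$Z=\{(x,\sigma,z):x\in Q,\ \sigma_i\ge\varsigma\ \forall i,\ \text{(4) holds with }\delta=\eta=1\}.$$
This set is closed and has bounded complexity. Take the corresponding $N_0,b_1$ from Theorem 8. Call $\Gamma\subset Z$ *admissible* if it has complexity at most $b_1$ and becomes a monotone arc after changing the signs of some coordinates of $x$ and $\sigma$.

Along an admissible arc, $z$ is nondecreasing and each $x_i$ and $\sigma_i$ is monotone. With $e_i=u_i(x)-z_i$, we have almost everywhere
$$t(z)'\le\sum_i\sigma_iz_i'=\Big\langle\sum_i\sigma_i\nabla u_i(x),x'\Big\rangle-\sum_i(\sigma_ie_i)'+\sum_i\sigma_i'e_i.$$
Since $|e_i|\le1/\sigma_i$, the increase $\Delta(\Gamma)$ of $t$ along $\Gamma$ satisfies
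$$\Delta(\Gamma)\le n+2q+\log R(\Gamma),\qquad R(\Gamma)=\prod_i\frac{\max_\Gamma\sigma_i}{\min_\Gamma\sigma_i}.\tag{6}$$

We next remove the logarithm. Let $\mathcal A\subset\mathbb R^2$ be the set of all pairs $(\Delta(\Gamma),R(\Gamma))$, as $u$, $\varsigma$, $I$ and the admissible arc vary. The sets of complexity at most $b_1$ form finitely many semialgebraic families. Admissibility is a first-order condition on their parameters, because a compact chain is connected exactly when its image under the sum of coordinates is an interval. Hence $\mathcal A$ is semialgebraic.

If $\Delta$ were unbounded on $\mathcal A$, then
$$T\mapsto\inf\{R:(\Delta,R)\in\mathcal A,\ \Delta\ge T\}$$
would be a finite semialgebraic function. By (6) it would be at least $e^{T-n-2q}$, contrary to (S4). So $\Delta<T_0$ on $\mathcal A$, for some positive $T_0=T_0(n,q,d)$.

Keep every $\lceil2\eta T_0/\varepsilon\rceil$-th term of the sequence, where $\eta$ has its original value. The rescaled steps of $t$ are then at least $T_0$. Suppose that more than $N_0^{2^{n+q}}$ terms remain. Applying the Erdős–Szekeres theorem $n+q$ times gives $N_0+1$ terms along which every coordinate of $x$ and $\sigma$ is monotone. Theorem 8, applied to a reflection of $Z$, gives an admissible arc with $\Delta\ge T_0$. This is impossible, and the bound follows. □

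**Lemma 10.** *Let $s>1$ and $\|u_i\|_s\le1$ for all $i$, and let $D$ be a cube of side $\ell$. Suppose that each term of a sequence (5) satisfies (4) with $\eta=\varepsilon$, for some $x\in D$ and $\sigma\in[0,\Lambda]^q$. Then*
$$N\le C\Big(1+\frac{\delta\ell+\Lambda\ell^s}\varepsilon\Big).$$

*Proof.* By (2), the Taylor polynomial of $u$ on $D$ satisfies the hypotheses of Proposition 9 with $\eta=C(\varepsilon+\delta\ell+\Lambda\ell^s)$. □

Summing over cubes of side $(\varepsilon/\Lambda)^{1/s}$ bounds the length of an $\varepsilon$-chain in $V(\varepsilon,\Lambda)$ by $C(\Lambda/\varepsilon)^{n/s}$. To obtain the sharp dependence on $\Lambda$, we count the cubes that a chain can visit. The *strength* of a certificate is $W=\max_i\sigma_i\|\nabla u_i(x)\|$.

**Proposition 11.** *Let $s>1$, let all data functions have $C^s$ norm at most one, and let $0<\varepsilon,G\le1\le\Lambda$. An $\varepsilon$-chain whose terms have $(\varepsilon,\Lambda)$-certificates of strength at least $G$ has at most*
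$$C\,(\Lambda/G)^{1/(s-1)}(\Lambda/\varepsilon)^{(n-1)/s}$$
*terms.*

*Proof.* Fix one such certificate for each term. Put $\gamma=1/(2q\sqrt n)$ and $c_1=\min\{1/(2\sqrt n),\gamma/(12C_0)\}$. Define $\ell,L\le1$ by
$$\Lambda\ell^s=\varepsilon,\qquad\Lambda L^{s-1}=c_1G.$$
Cover $Q$ by a grid of cubes of side $\ell$. By Lemma 10, each contains the certificate points of at most $C$ terms. It suffices to show that at most $CL^{-1}\ell^{1-n}$ of these cubes are occupied. This is clear if $L\le\ell$. Assume $L>\ell$, so that $\varepsilon\le c_1G\ell$.

*Step 1: two functions moving in opposite directions.* Consider a certificate at $x$, of strength $W\ge G$. There are an index $i$ and a signed coordinate vector $v$ with $\sigma_i\partial_vu_i(x)\ge W/\sqrt n$. Since $\varepsilon\le W/(2\sqrt n)$, (4) gives an index $j$ with $\sigma_j\partial_vu_j(x)\le-\gamma W$. Thus each of the two functions $\varphi\in\{u_i,-u_j\}$, with its multiplier $\sigma_\varphi$, satisfies
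$$\sigma_\varphi\partial_v\varphi(x)\ge\gamma G,\qquad\partial_v\varphi(x)\ge\gamma\|\nabla\varphi(x)\|.\tag{7}$$
There are boundedly many triples $(i,j,v)$, so we fix one. Cover $Q$ by at most $CL^{-n}$ cubes of side $L$, and fix one of these, $D$. It remains to show that the certificate points in $D$ with this triple occupy at most $C(L/\ell)^{n-1}$ small cubes.

*Step 2: a semialgebraic set containing these points.* Let $P_\varphi$ be the Taylor polynomial of $\varphi$ on $D$, and put $\omega=C_0L^{s-1}$. Then $\|\nabla\varphi-\nabla P_\varphi\|\le\omega$ on $D$. At a certificate point, $\omega\le\gamma G/(12\Lambda)\le\partial_v\varphi(x)/12$. By (7), the point belongs to
$$E=\{\xi\in D:\ \partial_vP_\varphi(\xi)>\tfrac\gamma2\|\nabla P_\varphi(\xi)\|\ \text{ and }\ \partial_vP_\varphi(\xi)>10\omega\ \text{ for both }\varphi\}.$$
This set has bounded complexity. Let $K\ge4\sqrt n/\gamma$ be a constant, to be fixed below. By (S3) and (S5), at most $C(L/\ell)^{n-1}$ small cubes come within distance $2K\ell$ of the boundary of $E$. We may therefore restrict attention to points $x$ whose closed ball of radius $2K\ell$ lies in $E$.

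*Step 3: counting along columns.* Group the small cubes into columns parallel to $v$. Let $\hat x$ be the projection of $x$ onto the axis of its column, and put $x^\pm=\hat x\pm K\ell v$. Then $\|x-\hat x\|\le\sqrt n\,\ell$ and $\|x^\pm-x\|\le2K\ell$. On the segment from $x$ to $x^+$,
$$\langle\nabla\varphi,x^+-x\rangle\ge K\ell\,\partial_vP_\varphi-\sqrt n\,\ell\,\|\nabla P_\varphi\|-2K\ell\omega\ge\tfrac14K\ell\,\partial_vP_\varphi.$$
On this segment $\partial_vP_\varphi$ is a positive polynomial of degree less than $d$. By equivalence of norms on such polynomials, its mean is at least $c_d\,\partial_vP_\varphi(x)$, where $c_d>0$ depends only on $d$. Since $\partial_vP_\varphi(x)\ge\partial_v\varphi(x)/2$, (7) gives
$$\sigma_\varphi\big(\varphi(x^+)-\varphi(x)\big)\ge\tfrac18c_dK\gamma G\ell>\varepsilon,$$
once we fix $K>8/(c_d\gamma)$. In the same way, $\sigma_\varphi(\varphi(x)-\varphi(x^-))>\varepsilon$. The complementarity inequalities in (4) now yield
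$$u_i(x^-)<z_i<u_i(x^+),\qquad u_j(x^-)>z_j>u_j(x^+).\tag{8}$$

The axis of a column meets $E$ in boundedly many intervals. On each of them, $u_i$ increases and $u_j$ decreases in the direction $v$. The segment from $x^-$ to $x^+$ lies in one such interval. Suppose that two terms $z,z'$ had disjoint segments in the same interval, with that of $z$ coming first. Then (8) would give $z_i<z_i'$ and $z_j>z_j'$, which is impossible in a chain.

So the segments in one interval intersect pairwise, and the corresponding points occupy at most $C$ small cubes. At most $C(L/\ell)^{n-1}$ columns meet $D$, which completes the proof. □

**Theorem 12.** *(Upper bound) Let $s>n$, let all data functions of (MOP) have $C^s$ norm at most one, and let $0<\varepsilon\le1\le\Lambda$. Put*
$$H(\varepsilon,\Lambda)=\varepsilon^{-1}\min\{1,\ \varepsilon\Lambda^{1/\theta^*}\}^{1-n/s}.$$
*Then every $\varepsilon$-chain in $V(\varepsilon,\Lambda)$ has at most $C\,H(\varepsilon,\Lambda)$ terms, where $C$ depends only on $n,p,m,r,s$.*

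*Proof.* Every $y\in V(\varepsilon,\Lambda)$ has $|y_i|\le2$, so there are at most $C/\varepsilon$ terms. Define $\rho$ by $\rho^s=\varepsilon\Lambda^{1/\theta^*}$. We may assume $\rho\le1$, in which case $H=\rho^{s-n}/\varepsilon$. Put $G=\rho^{s-1}$ and fix a certificate for each term.

By Proposition 11 and (3), the number of terms of strength at least $G$ is at most
$$C\rho^{-1}(\rho^s/\varepsilon)^{(s-n+1)/s}\,\varepsilon^{-(n-1)/s}=C\rho^{s-n}/\varepsilon.$$

For each remaining term, $\lambda_i\ge1$ gives $\|\nabla f_i(x)\|\le G$ and $|f_i(x)-y_i|\le\varepsilon$. Hence (4) holds with $\sigma$ equal to the indicator vector of $I$, $\delta=pG$ and $\eta=\varepsilon$. By Lemma 10 and $\rho^s\ge\varepsilon$, a cube of side $\rho$ accounts for at most $C\rho^s/\varepsilon$ such terms. Since $C\rho^{-n}$ such cubes cover $Q$, the result follows. □

**Corollary 13.** *Under the assumptions of Theorem 12, the following statements hold.*

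*(a) Suppose that a method produces vectors in $V(\varepsilon,\Lambda)$, each dominating its predecessor with a total gain of at least $\varepsilon$. Then it produces at most $C\,H(\varepsilon,\Lambda)$ vectors, however they are chosen.*

*(b) The set $V(\varepsilon,\Lambda)$ is a union of at most $C\,H(\varepsilon,\Lambda)$ fronts, within each of which no vector dominates another with a total gain of $\varepsilon$ or more.*

*Proof.* In (a), the vectors in reverse order form an $\varepsilon$-chain. For (b), classify $y$ by the greatest length of an $\varepsilon$-chain in $V(\varepsilon,\Lambda)$ that ends at $y$. □

If every coordinate changes at each step, vanishing weights can be allowed.

**Corollary 14.** *Let $s>1$, $0<\varepsilon\le1$, and let $u:\mathbb R^n\to\mathbb R^q$ have $\|u_i\|_s\le1$. Call $z$ a critical level if there are $x\in Q$ and $\sigma\geqq0$ with*
$$\sum_i\sigma_i=1,\qquad \sum_i\sigma_i\nabla u_i(x)=0,\qquad \sigma_i(u_i(x)-z_i)=0\quad\forall\, i.$$
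*A sequence of critical levels that increases by at least $\varepsilon$ in every coordinate at each step has at most $C\varepsilon^{-n/s}$ terms.*

*Proof.* Split the sequence according to an index $i$ with $\sigma_i\ge1/q$. Apply Lemma 10 to each part, with multipliers $q\sigma$, $I=\{i\}$, $\delta=0$ and cubes of side $\varepsilon^{1/s}$. □

For $u=f$, the critical levels include the Pareto critical values attained in $Q$. For $u=g$, they include every $z$ for which the Mangasarian-Fromovitz condition fails at a point of $\{g\leqq z\}$ lying in $Q$. This gives a counterpart of the count in [11] for finitely smooth data and arbitrary sequences of perturbations that increase by at least $\varepsilon$ in every coordinate.

## 6. SHARPNESS AND THE CRITICAL GROWTH RATE

Throughout this section $s>n$. We begin with a finite form of Whitney's construction [12].

**Lemma 15.** *Let $0\le\nu\le n$ and $k\ge0$ be integers. There are a function $w_{\nu,k}\in C^\infty(\mathbb R^\nu)$ with $\|w_{\nu,k}\|_s\le C$ and disjoint cubes $D_j\subset[0,1]^\nu$, $0\le j<2^{k\nu}$, of side at least $2^{-k-1}$, such that $w_{\nu,k}=j2^{-ks}$ on $D_j$.*

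*Proof.* If $\nu=0$ or $k=0$, take the zero function. Otherwise, put
$$b_i=c\,2^{-i-(k-i)(s-\nu)/(2s)},\qquad 1\le i\le k.$$
Start from the unit cube. At stage $i$, split each cube into $2^\nu$ equal cubes, label them $0,\dots,2^\nu-1$, and move each of their faces inward by $b_i$. The side lengths $a_i$ satisfy $2^ia_i=2^{i-1}a_{i-1}-2^{i+1}b_i$. For small $c$, independent of $k$, this gives $a_i\ge2^{-i-1}$.

To each cube of stage $i$ attach a standard bump, equal to one on the cube and supported within distance $b_i/2$ of it. Multiply the bump by the label of the cube and by $2^{(k-i)\nu-ks}$. The bumps of stage $i$ have disjoint supports, so their sum has $C^s$ norm at most
$$C\,2^{(k-i)\nu-ks}\,b_i^{-s}\le C\,2^{-(k-i)(s-\nu)/2}.$$
The sum over all stages therefore has bounded norm. On a final cube it equals $2^{-ks}$ times the integer whose digits in base $2^\nu$ are the successive labels. □

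For $k\ge0$, put
$$L_k=2^{-k(s-n+1)/s},\qquad\delta_k=2^{-k(n-1)}L_k=2^{-k(ns-n+1)/s},\qquad\Lambda_k=L_k^{1-s}=\delta_k^{-\theta^*},$$
$$T_k=\{2iL_k+j\delta_k:\ i,j\in\mathbb Z,\ 0\le j<2^{k(n-1)}\}.$$
Then $T_k\cup(T_k+L_k)=\delta_k\mathbb Z$. Counting the integers $i\ge0$ with $(2i+1)L_k\le1$ shows that $T_k\cap[0,1-\delta_k]$ has at least $1/(3\delta_k)$ elements.

**Lemma 16.** *There is $\varphi_k\in C^\infty(\mathbb R^n)$ with $\|\varphi_k\|_s\le C$ and the following property. For every $t\in T_k$, there is a point of $[0,1]^{n-1}\times\{t\}$ near which $\varphi_k(x)=(t-x_n)/\Lambda_k$.*

*Proof.* Let $\psi$ be smooth and $2$-periodic, with $\psi(\xi)=\xi$ near $[0,1]$. Write $x=(x',x_n)$ and put
$$\varphi_k(x)=w_{n-1,k}(x')-L_k^s\,\psi(x_n/L_k).$$
For $t=2iL_k+j\delta_k$, take $x'$ at the centre of $D_j$ and use $2^{-ks}=L_k^{s-1}\delta_k$. □

Suppose that $p+m+r\ge2$. With two functions $F,\Phi$ we associate an instance of (MOP) as follows. Put $f_1=F$. Let one other data function, either an objective or a constraint, be $\Phi$, and let all the others vanish identically.

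**Theorem 17.** *(Lower bound) Let $s>n$, $p+m+r\ge2$ and $0<\varepsilon\le1\le\Lambda$. There is an instance of (MOP), with data of $C^s$ norm at most one, for which $V(\varepsilon,\Lambda)$ contains an $\varepsilon$-chain with at least $c\,H(\varepsilon,\Lambda)$ terms. Its terms are values of locally efficient SKKT points in $Q$, with weights at least one and multipliers at most $\Lambda$.*

*Proof.* Let $k,i\ge0$ and $\rho=2^{-i}$. Take $w_{n,i}$ and its $\rho^{-n}$ cubes $D_j$ from Lemma 15. Let $A_j$ be the map, composed of a dilation and a translation, that takes a subcube of $D_j$ of side $\rho/2$ onto $[-1,2]^n$. Let $\chi$ be a smooth cutoff, equal to one near $Q$ and supported in $(-1,2)^n$. Put
$$F=c_0\Big(w_{n,i}+\rho^s\sum_j(x_n\chi)\circ A_j\Big),\qquad\Phi=c_0\,\rho^s\sum_j(\varphi_k\chi)\circ A_j.$$
The summands have disjoint supports. Hence both norms are at most one for some $c_0\in(0,1]$ independent of $i$ and $k$.

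For each $j$ and each $t\in T_k\cap[0,1-\delta_k]$, take the preimage under $A_j$ of the point in Lemma 16. At this point $\Phi=0$ and $F=c_0\rho^s(j+t)$, and $F+\Lambda_k\Phi$ is constant nearby. The point is therefore a locally efficient SKKT point of the associated problem, with multiplier $\Lambda_k$ for $\Phi$. The values of these points form a $c_0\rho^s\delta_k$-chain with at least $\rho^{-n}/(3\delta_k)$ terms.

It remains to choose $k$ and $i$. If $\varepsilon>c_0$, then $H\le1/c_0$ and $k=i=0$ suffices. Otherwise, take the largest $k$ with $\delta_k\ge\max\{\Lambda^{-1/\theta^*},\varepsilon/c_0\}$, and then the largest $i$ with $c_0\rho^s\delta_k\ge\varepsilon$. We obtain
$$\Lambda_k\le\Lambda,\qquad \delta_k\le C\max\{\Lambda^{-1/\theta^*},\varepsilon\},\qquad \rho^s\le C\varepsilon/\delta_k.$$
The number of terms is thus at least $c\,\varepsilon^{-1}(\varepsilon/\delta_k)^{1-n/s}\ge c\,H(\varepsilon,\Lambda)$. □

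Since these points are locally efficient, adding further necessary optimality conditions to the test cannot improve the order in Theorem 12. We finally pass from a fixed tolerance to the limit.

**Theorem 18.** *(Critical growth rate) Let $s>n$.*

*(i) If the data of (MOP) are $C^s$, then every chain of values of SCAKKT points of order $\theta$ has Hausdorff dimension at most*
$$\max\Big\{\frac ns,\ \frac{n-1}s+\frac{s-n+1}s\cdot\frac\theta{\theta^*}\Big\}.$$
*This number is less than one if $\theta<\theta^*$. For $C^\infty$ data, the dimension is zero for every $\theta$.*

*(ii) Let $n\ge2$, $p+m+r\ge2$ and $\theta>\theta^*$. There is an instance with $C^s$ data in which every point $(0,\dots,0,t)$, $t\in\mathbb R$, is an SCAKKT point of order $\theta$ with value $(t,0,\dots,0)$.*

*Proof.* (i) Hausdorff dimension is stable under countable unions. After a translation, a cutoff and multiplication of the data by a constant, we may assume that the norms are at most one and that the points $x^\circ$ lie in the interior of $Q$. We use the following observation. If a chain contains no $\varepsilon$-chain with more than $N$ terms, it can be covered by $N$ balls of radius $\varepsilon$.

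First consider the points at which all $\nabla f_i(x^\circ)$ vanish. Apply Lemma 10 with $x=x^\circ$, $\sigma$ the indicator vector of $I$, $\delta=0$ and cubes of side $\varepsilon^{1/s}$. The corresponding part of the chain is covered by $C\varepsilon^{-n/s}$ balls of radius $\varepsilon$, so it has dimension at most $n/s$.

For each remaining point there is an integer $K\ge1$ such that $\max_i\|\nabla f_i(x^\circ)\|>1/K$ and the multipliers are eventually at most $K\varepsilon_k^{-\theta}$. Fix $K$, and round each $\varepsilon_k$ up to a power of two. For infinitely many $j$, the value $f(x^\circ)$ then has a $(2^{-j},K2^{(j+1)\theta})$-certificate of strength at least $1/K$.

Let $Y_j$ be the set of elements of the chain having such a certificate, and let $\kappa$ be the second entry of the maximum. By Proposition 11 and (3), $Y_j$ is covered by $O(2^{j\kappa})$ balls of radius $2^{-j}$. The values under consideration lie in $\bigcup_{j\ge j_0}Y_j$ for every $j_0$. Since $\sum_j2^{j(\kappa-\kappa')}$ converges for every $\kappa'>\kappa$, their dimension is at most $\kappa$.

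For $C^\infty$ data, let $s\to\infty$. Then $\theta^*\to\infty$, and the bound tends to zero.

(ii) Choose pairwise disjoint closed cubes $D_{j,e}\subset\mathbb R^{n-1}\setminus\{0\}$, for $j\ge1$ and $e\in\{0,1\}$, that converge to $0$ as $j\to\infty$. Let $A_{j,e}$ map $D_{j,e}$ affinely onto $[-1,2]^{n-1}$. Let $\chi$ be a smooth cutoff, equal to one near $[0,1]^{n-1}$ and supported in $(-1,2)^{n-1}$. Put $F(x)=x_n$ and
$$\Phi(x)=\sum_{j,e}a_j\,\chi(A_{j,e}x')\,\varphi_{k_j}(A_{j,e}x',\,x_n-eL_{k_j}).$$
The norms $\|\varphi_k\|_s$ are uniformly bounded. We can therefore choose $a_j\in(0,1]$ so that each summand has norm at most $2^{-j}$, whatever the value of $k_j$. Then choose $k_j\ge j$ so large that $\Lambda_{k_j}/a_j\le\delta_{k_j}^{-\theta}$, which is possible because $\theta>\theta^*$. The function $\Phi$ is $C^s$ and vanishes on the $x_n$-axis. In the associated problem this axis is feasible and has the stated values.

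Fix $t\in\mathbb R$. For each $j$ there are $e$ and $t_j\in T_{k_j}+eL_{k_j}$ with $|t_j-t|\le\delta_{k_j}$. Lemma 16 gives a point $x^j\in D_{j,e}\times\{t_j\}$ with
$$\Phi(x^j)=0,\qquad\nabla F(x^j)+(\Lambda_{k_j}/a_j)\nabla\Phi(x^j)=0.$$
Thus $x^j\to(0,\dots,0,t)$, and (1) holds with $y=(t,0,\dots,0)$, tolerance $\delta_{k_j}$ and multipliers at most $\delta_{k_j}^{-\theta}$. □

## 7. CONCLUSIONS

For $C^s$ data of bounded norm with $s>n$, and at least two data functions, we have found the exact order of the number of successive Pareto improvements that can pass the normalized SCAKKT test in a cube. Additional objectives and constraints affect only the constant. With bounded multipliers the order is $\varepsilon^{-n/s}$, as in the scalar unconstrained case. The worst case is $o(1/\varepsilon)$ exactly when $\Lambda=o(\varepsilon^{-\theta^*})$, which gives a reason to monitor the size of the multipliers together with the residual.

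We have not settled the borderline order $\theta=\theta^*$ in Theorem 18, or whether the dimension bound there is attained for each $\theta<\theta^*$. The constants produced by our proof are large, and their best dependence on the numbers of variables, objectives and constraints remains open.
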